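# Robust Multidimensional Pricing: The Menu Size of Low Regret

Claude

*Autonomous unpublished manuscript*

A seller offers $J$ goods to an additive buyer whose values lie in a box anchored at the origin. Separate sales at random prices are known to minimize her worst-case regret, which then equals $1/e$ times the largest possible surplus. This mechanism presents the buyer with a continuum of options. We ask how many options are needed. For every $\rho\in(1/e,1)$, we prove that the smallest menu size that keeps the regret within a fraction $\rho$ of the largest surplus on *all* instances with $J$ goods is $e^{JR(\rho)+o(J)}$, where $R$ is given by an explicit entropy formula. The base $e^{R(\rho)}$ tends to approximately $1.273$ as $\rho\downarrow1/e$. The exponential growth is caused by production costs. For many goods of comparable scale, we also find in closed form the asymptotically optimal regret of menus of subexponential size. It is approached by lottery menus whose size does not depend on $J$. Among deterministic menus of subexponential size, *nested bundles* ordered by relative margin are asymptotically optimal.

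## 1. Introduction

How many alternatives must a seller ("she") offer to a buyer ("he") about whom she knows almost nothing? We study this question in the model of Koçyiğit et al. (2022). The buyer has additive values for $J$ items. The seller knows only that his value for item $j$ lies in $[0,\overline v_j]$, and supplying the item costs her $c_j<\overline v_j$. Her regret is the amount by which her profit falls short of the profit under full information. Writing $D=\sum_j(\overline v_j-c_j)$, Koçyiğit et al. (2022) show that the minimax regret is $D/e$ in general and $D/2$ for deterministic mechanisms. In both cases separate sales are optimal, which extends the single-item results of Bergemann and Schlag (2008).

The two optimal mechanisms have a continuum of outcomes and $2^J$ outcomes, respectively. Without costs this variety is unnecessary, because a random price for the grand bundle is also optimal (Zhang 2022). With costs, a bundle may contain items that the buyer values below cost, and the seller must let him avoid them. Costs enter the minimax regret only through $D$. We will see, however, that they decide whether a nearly optimal menu can be short.

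The number of options, or *menu size*, was introduced as a complexity measure by Hart and Nisan (2019). Its logarithm measures how much the buyer must communicate, rather than how hard the mechanism is to describe. For expected revenue maximization with independent values, Babaioff et al. (2017) show that $(\log J/\varepsilon)^{O(J)}$ options suffice for a relative loss of $\varepsilon$, and that $2^{\Omega(J)}$ options can be necessary when $\varepsilon=1/J$. They also show that, for fixed $\varepsilon$, polynomially many options approximate the revenue of separate sales. A recent preprint (arXiv:2612.30903) studies when near-optimal expected revenue is compatible with menus of linear size. In robust pricing, finite menus have been analyzed for a single item by Wang (2025) and van Eck et al. (2026). The conflict between bundling and costs is classical. Ma and Simchi-Levi (2018) resolve it by letting the buyer return any subset of a bundle at cost, which again creates exponentially many options. We are not aware of earlier work on the menu size of multi-item minimax regret pricing.

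Our contributions are as follows.

1. For every $\rho\in(1/e,1)$, we determine the exact exponential growth rate of the menu size needed to guarantee regret $\rho D$ on all instances with $J$ items. For the class of instances with equal margins $\overline v_j-c_j$, our bounds match up to polynomial factors.

2. Let $\theta_j=1-c_j/\overline v_j$, and assume that $\max_j\overline v_j=O(D/J)$. We show that the optimal regret of menus whose size tends to infinity subexponentially in $J$ is
$$\sum_j(\overline v_j-c_j)\big(1-\theta_j+\theta_je^{-1/\theta_j}\big)+o(D).$$
For identical items, any positive cost therefore makes exponentially many options necessary for near-optimal regret.

3. Under the same assumption, we show that a menu of $J$ nested bundles is asymptotically optimal among deterministic menus of subexponential size. The optimal regret is $\sum_j(\overline v_j-c_j)/(1+\theta_j)+o(D)$.

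Section 2 sets up the model, and Section 3 derives the growth rate. Sections 4 and 5 treat short randomized and short deterministic menus, respectively.

**Notation.** We set $\mathcal J=\{1,\dots,J\}$, write $\mathbf 1_S$ for the indicator vector of $S\subseteq\mathcal J$, and abbreviate $x(S)=\sum_{j\in S}x_j$. Logarithms are natural, and $H(y)=-y\log y-(1-y)\log(1-y)$ with $H(0)=H(1)=0$. We use the standard bounds $e^{nH(i/n)}/(n+1)\le\binom ni\le e^{nH(i/n)}$. Random objects carry tildes.

## 2. Problem Formulation and Preliminaries

An *instance* is a pair of vectors $0\le c<\overline v$ in $\mathbb R^J$. Item $j$ has *margin* $d_j=\overline v_j-c_j$ and *relative margin* $\theta_j=d_j/\overline v_j\in(0,1]$, and $D=\mathbf 1^\top d$.

Following Ma and Simchi-Levi (2018), we measure values and payments net of costs. A buyer with value profile $v$ has *type* $x=v-c$, which ranges over $\mathcal X=\times_{j\in\mathcal J}[-c_j,d_j]$. An *option* is a pair $(q,t)\in[0,1]^J\times\mathbb R$. It delivers item $j$ with probability $q_j$ at the total price $q^\top c+t$. The buyer's utility is then $q^\top x-t$, and the seller's profit is the *markup* $t$.

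A *mechanism* measurably assigns an option $(q(x),t(x))$ to each type, subject to incentive compatibility and individual rationality:
$$u(x):=q(x)^\top x-t(x)\ \ge\ \max\{q(x')^\top x-t(x'),\,0\}\qquad\forall x,x'\in\mathcal X.$$
The function $u$ is convex because it is a supremum of affine functions. The full-information profit is $W(x)=\sum_j\max\{x_j,0\}$. By the *regret* of a mechanism we always mean its worst-case regret
$$\sup_{x\in\mathcal X}\ W(x)-t(x),$$
which is non-negative by individual rationality.

**DEFINITION 1 (MENU SIZE).** The menu size of a mechanism is the number of distinct options $(q(x),t(x))$, $x\in\mathcal X$.

A *menu* is a finite set of options that contains the null option $(0,0)$. It induces a mechanism by letting the buyer pick a favorite option. All of our upper bounds hold for every tie-breaking rule. If disjoint groups of items are sold through separate menus, then the buyer optimizes in each group separately. Thus the numbers of options multiply, and the regret bounds add.

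**DEFINITION 2 (REQUIRED MENU SIZE).** For $\rho\in(1/e,1)$, let $N(J,\rho)$ be the smallest $N$ such that every instance with $J$ items admits a mechanism with menu size at most $N$ and regret at most $\rho D$. Define $N_=(J,\rho)$ in the same way for the instances with $d_1=\dots=d_J$.

## 3. Optimal Menu Size

We will show that $N(J,\rho)$ grows at the rate
$$R(\rho)=\max_{\rho\le a\le1}\ H\Big(a\log\frac a\rho\Big)-a\,H\Big(\log\frac a\rho\Big),\qquad\rho\in[1/e,1].\tag{1}$$
The function $R$ is continuous. The objective in (1) vanishes at $a=\rho$ and $a=1$. It is positive in between because $H$ is strictly concave with $H(0)=0$. For $\rho<1$, we thus have $R(\rho)>0$, and every maximizer lies in $(\rho,1)$.

Our menu does not let the buyer select the whole set $A$ of items that he values above cost. It only ensures that he can select a large subset of $A$ whose items are, on average, at least as valuable to him. The next lemma provides such subsets. Without the condition on averages, it is the familiar random covering bound for Turán systems (see Sidorenko 1995). We obtain this condition by combining the circle method of Katona (1972) with an argument of Chow (1961).

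**LEMMA 1.** *For all integers $1\le s\le k\le J$, there is a family $\mathcal F$ of at most $3J^3\binom Js/\binom ks$ subsets of $\mathcal J$, each of cardinality $s$, with the following property. For every $A\subseteq\mathcal J$ with $|A|=k$ and every $x\in\mathbb R^J$, some $S\in\mathcal F$ satisfies $S\subseteq A$ and $x(S)/s\ge x(A)/k$.*

*Proof.* The family $\mathcal F$ must intersect every collection
$$\mathcal G(A,x)=\{S\subseteq A:\ |S|=s,\ x(S)/s\ge x(A)/k\}.$$
We show that these collections are large (Step 1) and that there are few of them (Step 2). Random sampling then yields $\mathcal F$ (Step 3).

*Step 1:* Place the elements of $A$ on a circle in uniformly random order. The $k$ arcs of length $s$, one for each starting position, cover each element exactly $s$ times. Hence at least one of them belongs to $\mathcal G(A,x)$. Each arc is a uniformly random $s$-subset of $A$, so the union bound gives $|\mathcal G(A,x)|\ge\binom ks/k$.

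*Step 2:* Fix $A$, and suppose that $\mathcal G=\mathcal G(A,x)$ and $\mathcal G'=\mathcal G(A,x')$ satisfy $\sum_{S\in\mathcal G}\mathbf 1_S=\sum_{S\in\mathcal G'}\mathbf 1_S$. With $z=x-\frac{x(A)}k\mathbf 1$, we obtain
$$\sum_{S\in\mathcal G\setminus\mathcal G'}z(S)=\sum_{S\in\mathcal G'\setminus\mathcal G}z(S).$$
All terms on the left are non-negative, and all terms on the right are negative. Thus $\mathcal G'\subseteq\mathcal G$, and $\mathcal G=\mathcal G'$ by symmetry. Each collection is therefore determined by $A$ and a vector in $\{0,\dots,2^{J-1}\}^J$. Consequently, there are at most $2^{J+J^2}<e^{2J^2}$ collections.

*Step 3:* By Step 1, a uniformly random $s$-subset of $\mathcal J$ belongs to a given collection with probability at least $\beta=\binom ks/\big(k\binom Js\big)$. Hence $\lceil2J^2/\beta\rceil\le3J^2/\beta$ independent samples miss this collection with probability at most $e^{-2J^2}$. By Step 2, they intersect all collections with positive probability. ∎

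Assume for now that all margins are at most 1. Fix $n\in\mathbb N$ and a regret target $r$ with $J(1+1/n)^{-n}\le r<J$, and set $b_\ell=r(1+1/n)^\ell$ for $\ell\ge0$. For each integer $k\in(r,J]$, define
$$L_k=\min\{\ell:b_\ell\ge k\}\in\{1,\dots,n\},\qquad s_k=\lceil kL_k/n\rceil\in\{1,\dots,k\},$$
and let $\mathcal F_k$ be the family of Lemma 1 for $s=s_k$. Consider the menu that consists of the options
$$\Big(\frac{\ell k}{ns_k}\mathbf 1_S,\ b_\ell-r\Big),\qquad r<k\le J,\quad S\in\mathcal F_k,\quad\ell\in\{0,\dots,L_k\}.\tag{2}$$
The allocation probabilities are at most 1 by the choice of $s_k$. We call $\ell$ the *level* of an option. All options of level 0 coincide with the null option.

**LEMMA 2.** *If $d\le\mathbf 1$, then the menu (2) has regret at most $r$, whatever the costs.*

*Proof.* Fix a type $x$, and assign to each pair $(k,S)$ the index $I_{k,S}=k\,x(S)/s_k$. Note that $I_{k,S}\le k$. Let $I^\star$ be the largest index, attained at $(k^\star,S^\star)$. We first bound the chosen markup in terms of $I^\star$ (Step 1) and then compare $I^\star$ with $W(x)$ (Step 2).

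*Step 1:* The option $(k,S,\ell)$ yields utility $\varphi(\ell,I_{k,S})$, where $\varphi(\ell,I)=\ell I/n-b_\ell+r$. For every integer $\ell\ge0$,
$$\varphi(\ell+1,I)-\varphi(\ell,I)=(I-b_\ell)/n.\tag{3}$$
As $I^\star\le k^\star\le b_{L_{k^\star}}$, the maximum of $\varphi(\cdot,I^\star)$ over *all* non-negative integers is attained at a level not exceeding $L_{k^\star}$. The buyer can therefore secure this maximum. If he picks an option of level $\ell$, his utility is at most $\varphi(\ell,I^\star)$. Hence $\varphi(\ell,I^\star)\ge\varphi(\ell+1,I^\star)$, and (3) gives $b_\ell\ge I^\star$. The markup is thus at least $\max\{I^\star,r\}-r$.

*Step 2:* If $W(x)\le r$, the claim follows from Step 1. Otherwise, the set $A=\{j:x_j>0\}$ has cardinality $k\ge W(x)>r$. Lemma 1 provides $S\in\mathcal F_k$ with $I_{k,S}\ge x(A)=W(x)$, and so the markup is at least $W(x)-r$. ∎

In the rest of this section, implied constants depend only on $\rho$.

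**LEMMA 3.** *Fix $\rho\in(1/e,1)$. For all large $J$, the menu (2) with $r=\rho J$ and $n=J$ is well defined and has at most $e^{JR(\rho)+O(\log J)}$ options.*

*Proof.* The menu is well defined once $(1+1/J)^{-J}\le\rho$. Set $y_k=\log(k/r)$, so that $0<y_k\le\log(1/\rho)<1$. Since $J\le1/\log(1+1/J)\le J+1$, we have $Jy_k\le L_k\le Jy_k+2$, and hence $ky_k\le s_k\le ky_k+3$. Lemma 1 implies
$$\log|\mathcal F_k|\le G_k(s_k)+O(\log J),\qquad\text{where}\quad G_k(s)=JH(s/J)-kH(s/k).$$
Because $k-ky_k\ge\rho(1+\log\rho)J$, the derivative $G_k'(s)=\log\frac{J-s}{k-s}$ is $O(1)$ on $[ky_k,ky_k+3]$. Moreover, taking $a=k/J$ in (1) shows that $G_k(ky_k)\le JR(\rho)$. The claim follows because there are at most $J$ values of $k$ and $J+1$ levels. ∎

We now turn to the lower bound. The next lemma shows that a mechanism with low regret must give a valuable allocation to every type with a large surplus. It applies the single-item reasoning of Bergemann and Schlag (2008) along a ray.

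**LEMMA 4.** *If a mechanism has regret at most $r>0$, then every type $x$ with $W(x)\ge r$ satisfies*
$$q(x)^\top x\ge W(x)\log\big(W(x)/r\big).$$

*Proof.* Write $w=W(x)$. For $s\in[0,1]$, we have $sx\in\mathcal X$ and $W(sx)=sw$. The function $s\mapsto u(sx)$ is convex and Lipschitz, with derivative $q(sx)^\top x$ almost everywhere. Therefore
$$\frac{\mathrm d}{\mathrm ds}\frac{u(sx)}s=\frac{t(sx)}{s^2}\ge\frac{sw-r}{s^2}$$
almost everywhere. Integrating over $[r/w,1]$ and using $u\ge0$ yields $u(x)\ge w\log(w/r)-w+r$. Adding $t(x)\ge w-r$ proves the claim. ∎

**LEMMA 5.** *For every $\rho\in(1/e,1)$, there is $\pi\in(0,1)$ with the following property. If $d=\mathbf 1$ and $c=\kappa\mathbf 1$ with $\kappa\ge0$, then every mechanism with regret at most $\rho J$ has a menu size $N$ that satisfies*
$$\log N\ge J\big(R(\rho)-\pi^\kappa\big)-O(\log J).$$

*Proof.* Let $a\in(\rho,1)$ be a maximizer in (1). Set $\sigma=a\log(a/\rho)\in(0,a)$, $\pi=(a-\sigma)/(1-\sigma)$ and $k=\lceil aJ\rceil$. For $A\subseteq\mathcal J$, let $x^A$ be the type that equals $1$ on $A$ and $-\kappa$ elsewhere. We say that $q\in[0,1]^J$ *serves* $A$ if $q^\top x^A\ge\sigma J$. By Lemma 4, every set of cardinality $k$ is served by an allocation of the mechanism. We show that one allocation serves few sets (Step 1) and then count (Step 2).

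*Step 1:* Let $\tilde A$ contain each item independently with probability $\pi$. For any $q\in[0,1]^J$,
$$\mathbb E\Big[\pi^{-q^\top x^{\tilde A}}\Big]=\prod_{j\in\mathcal J}\big(\pi^{1-q_j}+(1-\pi)\pi^{\kappa q_j}\big)\le(1+\pi^\kappa)^J,$$
because each factor is convex in $q_j$ and thus maximal at $q_j=0$ or $q_j=1$. By Markov's inequality, $q$ serves $\tilde A$ with probability at most $\pi^{\sigma J}e^{J\pi^\kappa}$.

*Step 2:* A union bound over the options gives
$$\binom Jk\pi^k(1-\pi)^{J-k}=\mathbb P(|\tilde A|=k)\le N\pi^{\sigma J}e^{J\pi^\kappa}.$$
Taking logarithms and using $a-\sigma=(1-\sigma)\pi$ and $1-a=(1-\sigma)(1-\pi)$, we find
$$\log N\ge J\big[H(a)-(1-\sigma)H(\pi)\big]-J\pi^\kappa-O(\log J).$$
The entropy of the probability vector $(\sigma,a-\sigma,1-a)$ equals both $H(a)+aH(\sigma/a)$ and $H(\sigma)+(1-\sigma)H(\pi)$. The term in square brackets therefore equals $H(\sigma)-aH(\sigma/a)=R(\rho)$. ∎

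It remains to show that unequal margins do not increase the rate.

**THEOREM 1.** *For every $\rho\in(1/e,1)$,*
$$\lim_{J\to\infty}\frac{\log N(J,\rho)}J=R(\rho)\qquad\text{and}\qquad\log N_=(J,\rho)=JR(\rho)+O(\log J).$$

*Proof.* After rescaling the currency, the second claim follows from Lemmas 2 and 3 and from Lemma 5 with $\kappa=J$. As $N(J,\rho)\ge N_=(J,\rho)$, we only need an upper bound on $N(J,\rho)$.

Fix $\rho'\in(1/e,\rho)$ and $\varepsilon>0$. By Lemmas 2 and 3, there is an integer $B$ such that any $B$ items with margins at most $\delta$ can be sold with regret at most $\rho'B\delta$ through at most $e^{B(R(\rho')+\varepsilon)}$ options. Choose $n$ with $(1+1/n)^{-n}\le\rho'$. By Lemma 2 for $J=1$, a single item $j$ can be sold with regret at most $\rho'd_j$ through at most $n+1$ options. Finally, choose an integer $K$ with $\rho'+2B/K\le\rho$.

Consider any instance with $J>K$, ordered so that $d_1\ge\dots\ge d_J$. Sell the first $K$ items individually. Split the remaining items into consecutive blocks of $B$ items, sell each block through its own menu, and keep the fewer than $B$ items left over.

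Let $\delta_i$ be the largest margin in block $i$. Then $B\delta_{i+1}$ is at most the total margin of block $i$. Since $d_j\le D/K$ for $j>K$, both $B\delta_1$ and the total margin of the leftover items are at most $BD/K$. The regret is therefore at most $\rho'D+2BD/K\le\rho D$. The menu size is at most $(n+1)^Ke^{J(R(\rho')+\varepsilon)}$, where $n$ and $K$ do not depend on the instance. Hence $\limsup_J\log N(J,\rho)/J\le R(\rho')+\varepsilon$. Letting $\varepsilon\downarrow0$ and $\rho'\uparrow\rho$ completes the proof. ∎

**REMARK 1.** Numerical evaluation of (1) gives $R(1/e)\approx0.2413$ and $R(1/2)\approx0.1096$. In the worst case, approaching the optimal regret thus takes about $1.273^J$ options, or $0.35$ bits of communication per item. Matching the regret $D/2$ of the optimal deterministic mechanism takes about $1.116^J$ lotteries, compared with the $2^J$ bundles of separate sales. Our construction is probabilistic through Lemma 1.

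**REMARK 2.** Theorem 1 takes the worst case over all costs. For identical items with a fixed ratio $\kappa$ of cost to margin, Lemmas 2, 3 and 5 place the growth rate between $R(\rho)-\pi^\kappa$ and $R(\rho)$. These bounds converge geometrically as $\kappa$ grows, but we do not determine the exact rate for fixed $\kappa$. The next section shows that, near the optimal regret, the rate is positive for every $\kappa>0$.

## 4. Optimal Short Menu

We now fix the instance and denote by $z_N$ the infimum of the regret over all mechanisms with menu size at most $N$. We will compare $z_N$ with
$$\hat z=\sum_{j\in\mathcal J}d_j\,\psi(\theta_j),\qquad\text{where}\quad\psi(\theta)=1-\theta+\theta e^{-1/\theta}.$$
As $\psi'(\theta)=(1+1/\theta)e^{-1/\theta}-1<0$, the function $\psi$ decreases strictly from $\psi(0+)=1$ to $\psi(1)=1/e$.

The analysis rests on the bound
$$\max\{x_j,0\}\le\theta_j(x_j+c_j)\qquad\forall x_j\in[-c_j,d_j],\tag{4}$$
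which is tight at both endpoints and therefore holds by convexity. We will see that a short menu can barely distinguish a type from a random vertex of $\mathcal X$ with the same mean. In effect, the seller then competes against the affine benchmark $\theta^\top(x+c)$. Note that $\theta_jc_j=(1-\theta_j)d_j$.

One-dimensional mechanisms that secure an affine revenue target are familiar from robust pricing with known means and from informationally robust design (Carrasco et al. 2018, Du 2018, Brooks and Du 2024). The construction below is in that spirit. For $h\in(0,1]$ and integers $n_j\ge0$, define the types
$$\gamma^\ell_j=d_j(1+h)^{\min\{\ell-n_j,\,0\}},\qquad j\in\mathcal J,\quad\ell=0,1,2,\dots\tag{5}$$

**LEMMA 6.** *Let $\varepsilon\in(0,1)$, $h=\varepsilon/2$, $L=\lceil\log(1/\varepsilon)/\log(1+h)\rceil$ and $n_j=\min\{L,\lfloor1/(\theta_jh)\rfloor\}$. Then the menu of the options $(q^\ell,t^\ell)$, $\ell=0,\dots,L$, defined by*
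$$q^\ell_j=\theta_jh\min\{\ell,n_j\},\qquad t^\ell=\theta^\top(\gamma^\ell-\gamma^0),$$
*has regret at most $\hat z+\varepsilon D$.*

*Proof.* All probabilities are at most 1, and option 0 is the null option. Suppose that type $x$ picks option $\ell$. If $\ell<L$, he weakly prefers it to option $\ell+1$, which means that
$$\sum_{j:\,n_j>\ell}\theta_jx_j\le\sum_{j:\,n_j>\ell}\theta_j\gamma_j^\ell.$$
For $\ell=L$, both sums are empty. All other items satisfy $x_j\le d_j=\gamma_j^\ell$. Thus $\theta^\top x\le\theta^\top\gamma^\ell$, and (4) implies
$$W(x)-t^\ell\le\theta^\top c+\sum_j\theta_jd_j(1+h)^{-n_j}.$$
If $n_j=L$, then $(1+h)^{-n_j}\le\varepsilon$. Otherwise $n_j\ge1/(\theta_jh)-1$, and the bounds $h-h^2/2\le\log(1+h)\le h$ give $n_j\log(1+h)\ge(1-\varepsilon)/\theta_j$. As the exponential function is 1-Lipschitz on the negative half-line, both cases yield $\theta_j(1+h)^{-n_j}\le\theta_je^{-1/\theta_j}+\varepsilon$. ∎

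For the converse, define $\Delta_N=\|\overline v\|_2\sqrt{(\log N)/2}$. Given $x\in\mathcal X$, let $\tilde x$ be the random vertex of $\mathcal X$ that has independent components and mean $x$.

**LEMMA 7.** *For every $x\in\mathcal X$ and every mechanism with menu size at most $N$,*
$$\mathbb E[W(\tilde x)]=\theta^\top(x+c)\qquad\text{and}\qquad\mathbb E\big[q(\tilde x)^\top(\tilde x-x)\big]\le\Delta_N.$$

*Proof.* The equality holds because (4) is tight at the endpoints. Hoeffding (1963) shows that a centered random variable $\tilde\xi$ confined to an interval of length $b$ satisfies $\mathbb E[e^{\lambda\tilde\xi}]\le e^{\lambda^2b^2/8}$. Hence $\mathbb E[e^{\lambda q^\top(\tilde x-x)}]\le e^{\lambda^2\|\overline v\|_2^2/8}$ for each fixed $q\in[0,1]^J$ and $\lambda>0$. Summing over the allocations of the mechanism and applying Jensen's inequality gives
$$\mathbb E\big[q(\tilde x)^\top(\tilde x-x)\big]\le\frac{\log N}\lambda+\frac{\lambda\|\overline v\|_2^2}8.$$
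The infimum of the right-hand side over $\lambda>0$ is $\Delta_N$. ∎

**LEMMA 8.** *For every $N\in\mathbb N$, we have $z_N\ge\hat z-3\sqrt{D\Delta_N}$.*

*Proof.* Since $z_N\ge0$ and $\hat z\le D$, we may assume that $\Delta_N\le D$. Fix a mechanism with menu size at most $N$ and regret $r$. We average it over random vertices (Step 1) and then sum incentive constraints along the types (5) (Step 2).

*Step 1:* Set $\bar q(x)=\mathbb E[q(\tilde x)]$ and $\bar t(x)=\mathbb E[t(\tilde x)]$. Lemma 7 and the convexity of $u$ imply
$$\bar t(x)\ge\theta^\top(x+c)-r,\qquad\bar q(x)^\top x-\bar t(x)\ge\mathbb E[u(\tilde x)]-\Delta_N\ge u(x)-\Delta_N.\tag{6}$$
By incentive compatibility, we also have $u(x')\ge\bar q(x)^\top x'-\bar t(x)$ for all $x'\in\mathcal X$.

*Step 2:* Fix $h\in(0,1]$, and use (5) with $n_j=\lceil(1+h)/(\theta_jh)\rceil$. Let $f_j^\ell=d_j$ if $\ell\ge n_j$ and $f_j^\ell=0$ otherwise. Then $\gamma^{\ell+1}=(1+h)\gamma^\ell-hf^\ell$. Applying Step 1 with $x=\gamma^\ell$ and $x'=\gamma^{\ell+1}$, and using (6) and $\bar q\le\mathbf 1$, we obtain
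$$u(\gamma^{\ell+1})\ge(1+h)\big(u(\gamma^\ell)-\Delta_N\big)+h\big(\theta^\top(\gamma^\ell+c)-r-\mathbf 1^\top f^\ell\big).$$
Divide by $(1+h)^{\ell+1}$ and sum over $\ell\ge0$. The utilities are bounded and telescope, $u(\gamma^0)\ge0$, and the weights $w_\ell=h(1+h)^{-\ell-1}$ sum to 1. Hence
$$r\ge\theta^\top c+\sum_j\sum_{\ell\ge0}w_\ell\big(\theta_j\gamma_j^\ell-f_j^\ell\big)-\frac{1+h}h\Delta_N.$$
Splitting the inner sum at $n_j$ shows that it equals
$$d_j(1+h)^{-n_j}\Big(\frac{\theta_jn_jh}{1+h}+\theta_j-1\Big)\ \ge\ \theta_jd_j(1+h)^{-n_j}.$$
As $n_jh\le(1+2h)/\theta_j$, we have
$$(1+h)^{-n_j}\ge e^{-n_jh}\ge e^{-1/\theta_j}(1-2h/\theta_j)\ge e^{-1/\theta_j}-h/\theta_j.$$
Thus $r\ge\hat z-hD-2\Delta_N/h$. Now set $h=\sqrt{\Delta_N/D}$, or let $h\downarrow0$ if $N=1$. ∎

We call a sequence of instances with $J\to\infty$ *balanced* if $\max_j\overline v_j=O(D/J)$. This holds, for example, if all upper bounds $\overline v_j$ and all margins $d_j$ stay within a fixed compact subset of $(0,\infty)$.

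**THEOREM 2.** *Along every balanced sequence of instances, if $N\to\infty$ and $\log N=o(J)$, then $z_N=\hat z+o(D)$.*

*Proof.* Balance implies $\Delta_N/D=O(\sqrt{(\log N)/J})\to0$, so Lemma 8 gives the lower bound. Lemma 6 gives the upper bound because $L$ depends only on $\varepsilon$. ∎

For identical items with relative margin $\theta$, we have $\Delta_N/D=\theta^{-1}\sqrt{(\log N)/(2J)}$. Lemmas 6 and 8 then yield a sharp threshold.

**COROLLARY 1.** *Consider $J$ identical items with relative margin $\theta$. If $\rho>\psi(\theta)$, then regret at most $\rho D$ is attainable with a menu size independent of $J$. If $\rho<\psi(\theta)$, then it requires a menu size of at least $\exp\big(\tfrac2{81}\theta^2(\psi(\theta)-\rho)^4J\big)$.*

Any positive cost gives $\psi(\theta)>1/e$. The polynomial approximation of separate sales by Babaioff et al. (2017) therefore has no counterpart for worst-case regret with costs.

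## 5. Optimal Short Deterministic Menu

Let $z_{\mathrm d,N}$ be the infimum of the regret over all mechanisms with menu size at most $N$ and allocations in $\{0,1\}^J$. Define
$$\hat z_{\mathrm d}=\sum_{j\in\mathcal J}\frac{d_j}{1+\theta_j},\qquad p_j=\frac{\theta_jd_j}{1+\theta_j}.$$
The markup $p_j$ corresponds to the price $c_j+p_j=\overline v_j^2/(2\overline v_j-c_j)$ and satisfies
$$d_j-p_j=\theta_j(p_j+c_j)=\frac{d_j}{1+\theta_j}.\tag{7}$$

**LEMMA 9.** *Order the items so that $\theta_1\ge\dots\ge\theta_J$. The menu that offers the bundles $\{1,\dots,\ell\}$, $\ell=0,\dots,J$, at the markups $p_1+\dots+p_\ell$ has regret at most $\hat z_{\mathrm d}$.*

*Proof.* If type $x$ picks bundle $\ell$, then $\sum_{j=\ell+1}^i(x_j-p_j)\le0$ for all $i>\ell$. Multiply these inequalities by $\theta_i-\theta_{i+1}\ge0$, where $\theta_{J+1}=0$, and add them. This gives $\sum_{j>\ell}\theta_j(x_j-p_j)\le0$. By (4) and (7),
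$$W(x)-\sum_{j\le\ell}p_j\le\sum_{j\le\ell}(d_j-p_j)+\sum_{j>\ell}\theta_j(p_j+c_j)=\hat z_{\mathrm d}.\qquad∎$$

The converse combines the random vertices of Section 4 with two known ideas. As in Lemma 9 of Koçyiğit et al. (2022), nature raises the values of the items in one particular bundle to their upper bounds. She also shrinks the other values slightly, which is a variant of the standard nudging argument (see Babaioff et al. 2017).

**LEMMA 10.** *For every $N\in\mathbb N$, we have $z_{\mathrm d,N}\ge\hat z_{\mathrm d}-2\sqrt{D\Delta_N}$.*

*Proof.* We may again assume that $\Delta_N\le D$. Fix a deterministic mechanism with menu size at most $N$ and regret $r$, and let $S$ be the bundle assigned to the type $p\in\mathcal X$. Individual rationality gives $t(p)\le p(S)$.

For $\eta\in(0,1]$, define the type $x$ by $x_j=d_j$ for $j\in S$ and $x_j=(1-\eta)p_j$ otherwise. Its random vertex $\tilde x$ agrees with $x$ on $S$. With $\tilde Z=q(\tilde x)^\top(\tilde x-x)$, we have
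$$\begin{aligned}t(\tilde x)-t(p)&\le(q(\tilde x)-\mathbf 1_S)^\top\tilde x=(q(\tilde x)-\mathbf 1_S)^\top x+\tilde Z\\&\le(1-\eta)(q(\tilde x)-\mathbf 1_S)^\top p+\tilde Z\\&\le(1-\eta)\big(t(\tilde x)-t(p)\big)+\tilde Z.\end{aligned}$$
The first and third inequalities are the incentive constraints of the types $\tilde x$ and $p$. The second holds because $x-(1-\eta)p$ is non-negative and supported on $S$, where $q(\tilde x)-\mathbf 1_S$ is non-positive.

Lemma 7 now gives $\mathbb E[t(\tilde x)]\le p(S)+\Delta_N/\eta$. Using Lemma 7 once more, together with (7), we find
$$r\ge\sum_{j\in S}(d_j-p_j)+\sum_{j\notin S}\theta_j\big((1-\eta)p_j+c_j\big)-\frac{\Delta_N}\eta\ge\hat z_{\mathrm d}-\eta D-\frac{\Delta_N}\eta.$$
Set $\eta=\sqrt{\Delta_N/D}$, or let $\eta\downarrow0$ if $N=1$. ∎

**THEOREM 3.** *Along every balanced sequence of instances, if $N\ge J+1$ and $\log N=o(J)$, then $z_{\mathrm d,N}=\hat z_{\mathrm d}+o(D)$. The nested menu of Lemma 9 is optimal up to $o(D)$ among deterministic mechanisms with menu size at most $N$.*

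*Proof.* Combine Lemmas 9 and 10 with $\Delta_N/D\to0$. ∎

As an illustration, consider many identical items whose cost is half of their maximal value. Without a limit on the menu size, the optimal regret is approximately $0.368D$ with lotteries and $0.5D$ without them. For menus of subexponential size, these figures rise to approximately $0.568D$ and $0.667D$. In this example, the seller loses more by giving up long menus than by giving up randomization.
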